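\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dab}{\mathcal{D}_{a,b}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{A Sharp Threshold for the Bounded Perturbation Resilience\\
of Projected Scaled Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected scaled gradient (PSG) methods scale the gradient by a diagonal matrix
but project in the Euclidean norm. They are known to be bounded perturbation
resilient if the effect of the scaling is summable along the perturbed iterates.
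We determine how much scaling they tolerate without this hypothesis. Let the
objective function have condition number $L/\mu$, let the scaling entries lie in
$[a,b]$, and let the scaling be constant or the problem consistent. Then
resilience holds on all closed convex sets if and only if
$(\sqrt{b/a}-1)(\sqrt{L/\mu}-1)\le2$, throughout the stepsize range
$(0,2/(bL))$. Below this threshold we find the exact worst-case linear rate and
the exact worst-case bias. Above it, a Landweber-type method can converge to the
solution from every starting point and still fail to be resilient. For EM-type
scalings on inconsistent problems, such a failure occurs for every $a<b$.
\end{abstract}

\section{Introduction}

Let $\Omega\subseteq\R^n$ be a nonempty closed convex set and let $J$ be a
$\mu$-strongly convex function with an $L$-Lipschitz gradient. Our subject is
the problem
\begin{equation}\label{eq:problem}
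\text{minimize } J(x)\quad\text{subject to } x\in\Omega,
\end{equation}
whose solution we denote by $x^*$, and the projected scaled gradient (PSG)
iteration
\begin{equation}\label{eq:psg}
x^{k+1}=P_\Omega\bigl(x^k-\tau_kD(x^k)\nabla J(x^k)\bigr).
\end{equation}
Here $D(x)$ is a positive diagonal matrix and $P_\Omega$ is the Euclidean
projection. The scaling and the projection refer to different norms, so this is
a two-metric method in the sense of \cite{GB}.

The superiorization methodology \cite{CDH,HGDC} inserts summable perturbations
into a convergent algorithm in order to improve a secondary criterion. It relies
on bounded perturbation resilience (BPR), the property that such perturbations
do not destroy convergence. Jin, Censor and Jiang \cite{JCJ} proved BPR for PSG
methods under the hypothesis
\begin{equation}\label{eq:theta}
\sum_{k=0}^\infty\|\theta^k\|<\infty,\qquad
\theta^k:=\nabla J(x^k)-D(x^k)\nabla J(x^k).
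\end{equation}
Extensions to Hilbert spaces and to composite objectives, again with summable
errors, appear in \cite{Xu,GCG}. Hypothesis \eqref{eq:theta} turns the scaling
itself into a summable perturbation. It also concerns the perturbed sequence,
which is not known in advance.

This raises a question. How far from a multiple of the identity may the scaling
be, if resilience is to follow from bounds on the data alone? Suppose that the
diagonal entries of $D(x)$ lie in $[a,b]$ and that
\begin{equation}\label{eq:steps}
0<\inf_k\tau_k\le\sup_k\tau_k<\frac{2}{bL}.
\end{equation}
This range cannot be enlarged even for $D\equiv bI$. Call \eqref{eq:problem}
\emph{consistent} if $\nabla J(x^*)=0$, and put
\begin{equation}\label{eq:sigma}
\sigma:=\bigl(\sqrt{b/a}-1\bigr)\bigl(\sqrt{L/\mu}-1\bigr).
\end{equation}

For constant scalings, and for continuous scalings on consistent problems, we
prove that BPR holds for all $J$ and $\Omega$ exactly when $\sigma\le2$
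(Theorems \ref{thm:bpr} and \ref{thm:failure}). For $\sigma>2$ there is a
least-squares problem on a triangle in which every unperturbed sequence
converges linearly to $x^*$ and satisfies \eqref{eq:theta}, while perturbations
of arbitrarily small total size prevent convergence. For scalings of
expectation-maximization (EM) type on inconsistent problems, no ratio $b/a>1$ is
safe. When $\sigma<2$, the worst-case linear rate in the first two settings, with
constant stepsize $\tau$, is exactly
\begin{equation}\label{eq:rate}
r=\max\{1-\tau m,\ \tau bL-1\},
\end{equation}
where $m$ is the explicit number \eqref{eq:m} below (Theorem \ref{thm:rate}).

The quantities $\sigma$ and $m$ have a history in matrix analysis. They describe
the positivity and the least possible eigenvalue of $(DQ+QD)/2$ for symmetric
matrices with spectra in $[a,b]$ and $[\mu,L]$; see Strang \cite{Strang} and
Nicholson \cite{Nicholson}. For quadratic objectives, Savanier et al.\
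\cite{SCPR} gave sufficient conditions for the convergence of proximal
iterations with unmatched metrics and studied their limits. Bernstein et al.\
\cite{BCCW} showed by examples that $D\nabla J$ need not be monotone and that
fixed points of \eqref{eq:psg} need not be optimal.

The closest quantitative results concern gradient descent with relative errors.
Without constraints, the rate $\max\{1-\tau a\mu,\tau bL-1\}$ holds for every
ratio $b/a$, by de Klerk, Glineur and Taylor \cite{dKGT} and Gannot
\cite[Proposition 1.5]{Gannot}. Gannot also proved Euclidean contraction
estimates \cite[Propositions 1.3 and 1.4]{Gannot}, and these survive a
projection. They give convergence for $\sigma<2$, but on a range of stepsizes
that shrinks to zero as $\sigma\uparrow2$. We obtain the whole range
\eqref{eq:steps}, the case $\sigma=2$, the exact constrained rate, and the
necessity of the threshold for resilience. The PSG operator may expand Euclidean
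distances in this range, so we use other Lyapunov functions. They come from
testing the projection at a point between the limit and the current iterate.
This device is the off-by-one inequality of Lessard, Recht and Packard
\cite{LRP}, applied to the normal cone of $\Omega$.

Section \ref{sec:psg} describes the scalings and the constants. Section
\ref{sec:outer} treats convergence under outer perturbations, the bias and the
rate. Section \ref{sec:bpr} proves resilience up to the threshold and its
failure beyond it.

\section{PSG Methods with Bounded Scalings}\label{sec:psg}

Throughout, $0<\mu<L$ and $0<a\le b$. The function $J$ is $\mu$-strongly convex
with an $L$-Lipschitz gradient on all of $\R^n$, the set $\Omega$ may be
unbounded, and the stepsizes obey \eqref{eq:steps}. We write $\Dab$ for the set
of diagonal matrices whose diagonal entries lie in $[a,b]$.

\subsection{Landweber-type and EM-type Scalings}

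Two families are singled out in \cite{JCJ}. Landweber-type methods apply a
constant scaling to a least-squares functional. EM-type methods use
$D(x)=\diag\{x_j/\hat s_j\}$ with fixed weights $\hat s_j>0$. This matrix
belongs to $\Dab$ as long as $a\hat s_j\le x_j\le b\hat s_j$ for all $j$. In
image reconstruction, consistency holds whenever some image in $\Omega$
reproduces the data.

For any scaling, the fixed points of \eqref{eq:psg} do not depend on the
stepsize. They form the set
\begin{equation}\label{eq:F}
F:=\{z\in\Omega\mid \ip{D(z)\nabla J(z)}{x-z}\ge0\text{ for all }x\in\Omega\}.
\end{equation}

\subsection{The Threshold}

Denote the centers and the radii of the two intervals by
\[
d:=\frac{b+a}{2},\qquad \delta:=\frac{b-a}{2},\qquad
q:=\frac{L+\mu}{2},\qquad \rho:=\frac{L-\mu}{2}.
\]
Thus $\|D-dI\|\le\delta$ for $D\in\Dab$. The inequality $\sigma\le2$ says that
$b/a\le(\sqrt L+\sqrt\mu)^2/(\sqrt L-\sqrt\mu)^2$. Applying the increasing map
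$t\mapsto(t-1)/(t+1)$, and using the symmetry of \eqref{eq:sigma}, we find
\begin{equation}\label{eq:equiv}
\sigma\le2\iff \delta q\le d\sqrt{\mu L}\iff \rho d\le q\sqrt{ab}.
\end{equation}
The same equivalences hold with strict inequalities. Let
$s:=\max\{\mu,\delta q/d\}\in[\mu,L)$ and
\begin{equation}\label{eq:m}
m:=d\mu-\frac\delta2\Bigl(s+\frac{\mu^2}{s}\Bigr)
=d\,\frac{\mu L+s^2}{L+\mu}-\delta s
=\begin{cases}
a\mu,&\delta q\le d\mu,\\[1mm]
\dfrac{d^2\mu L-\delta^2q^2}{2dq},&\delta q> d\mu.
\end{cases}
\end{equation}
Then $m\le a\mu$, and $m>0$ if and only if $\sigma<2$.

\section{Convergence under Outer Perturbations}\label{sec:outer}

Here we study sequences with $x^0\in\Omega$ and
\begin{equation}\label{eq:outer}
x^{k+1}=P_\Omega\bigl(x^k-\tau_kD_k\nabla J(x^k)+e^k\bigr),\qquad D_k\in\Dab .
\end{equation}
No relation between successive matrices $D_k$ is assumed.

An \emph{anchor} is a pair $(z,h)\in\Omega\times\R^n$ such that
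$\ip{h}{x-z}\ge0$ for all $x\in\Omega$. Given an anchor, we set
\begin{equation}\label{eq:anchor}
f(u):=J(z+u)-J(z)-\ip{\nabla J(z)}{u},\qquad
\hat e^k:=e^k-\tau_k\bigl(D_k\nabla J(z)-h\bigr).
\end{equation}
There are two main cases, and $\hat e^k=e^k$ in both. For a consistent problem
the anchor is $(x^*,0)$. For a constant scaling $D$ it is $(z,D\nabla J(z))$
with $z\in F$.

\subsection{Preliminary Results}

The first lemma collects standard inequalities; see
\cite[Theorems 2.1.5 and 2.1.12]{Nesterov}.

\begin{lemma}\label{lem:smooth}
\textup{(i)} If $\psi$ is convex on $\R^n$ and has an $M$-Lipschitz gradient,
then for all $x,y$,
\[
\frac{1}{2M}\|\nabla\psi(y)-\nabla\psi(x)\|^2
\le\psi(y)-\psi(x)-\ip{\nabla\psi(x)}{y-x}\le\frac M2\|y-x\|^2 .
\]
\textup{(ii)} If $u=x-y$ and $g=\nabla J(x)-\nabla J(y)$, then
$\ip{g-\mu u}{Lu-g}=\rho^2\|u\|^2-\|g-qu\|^2\ge0$.
\end{lemma}

The second lemma is a form of the Kantorovich inequality.

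\begin{lemma}\label{lem:kant}
For $D\in\Dab$ and $u\in\R^n$ we have
$d\ip{Du}{u}\ge\sqrt{ab}\,\|Du\|\|u\|$.
\end{lemma}

\begin{proof}
From $\ip{Du-au}{bu-Du}\ge0$ we get
$2d\ip{Du}{u}\ge\|Du\|^2+ab\|u\|^2\ge2\sqrt{ab}\,\|Du\|\|u\|$.
\end{proof}

Our examples use its case of equality. Put
\[
\Lambda:=\begin{pmatrix}b&0\\0&a\end{pmatrix},\quad
S:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\xi:=\frac{1}{\sqrt{a+b}}\begin{pmatrix}\sqrt a\\ \sqrt b\end{pmatrix},\quad
\zeta:=\frac{1}{\sqrt{a+b}}\begin{pmatrix}\sqrt b\\ -\sqrt a\end{pmatrix}.
\]
The vectors $\xi,\zeta$ are orthonormal and $\Lambda\xi=\sqrt{ab}\,S\xi$. Hence,
for every real $t$,
\begin{equation}\label{eq:extremal}
\ip{\Lambda\xi}{(qI-tS)\xi}=\frac{\sqrt{ab}}{d}\bigl(q\sqrt{ab}-td\bigr),
\qquad \ip{\Lambda\xi}{\zeta}=\frac{\sqrt{ab}}{d}\,\delta .
\end{equation}

The third lemma contains all that the Lyapunov estimates use about the
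projection.

\begin{lemma}\label{lem:test}
Let $(z,h)$ be an anchor. For one step of \eqref{eq:outer}, write $u=x^k-z$,
$u^+=x^{k+1}-z$ and $g=\nabla f(u)$. Then
\begin{equation}\label{eq:test}
\ip{u^+-u+\tau_k(D_kg+h)-\hat e^k}{u^+-\alpha u}\le0
\qquad\text{for all }\alpha\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
The point $x^{k+1}$ is the projection of $y=x^k-\tau_k(D_kg+h)+\hat e^k$, so
$\ip{y-x^{k+1}}{x-x^{k+1}}\le0$ for all $x\in\Omega$. Take $x=z+\alpha u$.
\end{proof}

\subsection{Convergence Analysis}

The Euclidean distance cannot serve as a Lyapunov function. Indeed, if
$\sigma=2$ and $Q=qI-\rho S$, then \eqref{eq:extremal} gives
$\|\xi-\tau\Lambda Q\xi\|>\|\xi\|$ for every $\tau>0$. The next proposition
supplies a replacement, which depends neither on $\tau_k$ nor on $D_k$.

\begin{proposition}\label{prop:lyap}
Assume that $\sigma\le2$, and let $(z,h)$ be an anchor. Put
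$\lambda:=b/(\sqrt L+\sqrt\mu)^2$, $T:=(1+\sqrt{L/\mu})/(bL)$ and
\[
V(u):=\frac{\lambda L}{2}\bigl(\sqrt{\mu L}-\mu\bigr)\|u\|^2
+\lambda(L+\mu)f(u)+\ip hu .
\]
In the notation of Lemma \ref{lem:test}, and with $\tau=\tau_k$,
\begin{multline}\label{eq:lyap}
V(u^+)+\frac12\Bigl(\frac1\tau-\frac{bL}{2}\Bigr)\|u^+-u\|^2
+\frac\tau T\Bigl(\lambda\ip{g-\mu u}{Lu-g}+\ip hu\Bigr)\\
\le V(u)+\frac{\|\hat e^k\|}{\tau}\bigl(\|u\|+\|u^+\|\bigr).
\end{multline}
\end{proposition}

\begin{proof}
Decreasing $a$ only enlarges $\Dab$, so we may assume that $\sigma=2$. Then
\[
s=\sqrt{\mu L},\qquad d=\lambda(L+\mu),\qquad \delta=2\lambda s,\qquad
1/T=\lambda L(s+\mu).
\]
Since $T>2/(bL)$, the number $\vartheta:=\tau/T$ lies in $(0,1)$. Let
$\Delta:=u^+-u$ and $w:=\Delta+\vartheta u$. Lemma \ref{lem:test} with
$\alpha=1-\vartheta$ gives
\begin{equation}\label{eq:start}
\frac1\tau\ip\Delta w+\ip{D_kg}{w}+\ip hw
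\le\frac{\|\hat e^k\|}{\tau}\bigl(\|u\|+\|u^+\|\bigr).
\end{equation}
From $2\ip\Delta u=\|u^+\|^2-\|u\|^2-\|\Delta\|^2$ we obtain the identities
\begin{align*}
\frac1\tau\ip\Delta w&=\Bigl(\frac1\tau-\frac1{2T}\Bigr)\|\Delta\|^2
+\frac1{2T}\bigl(\|u^+\|^2-\|u\|^2\bigr),\\
\frac1\vartheta\|w\|^2&=\Bigl(\frac T\tau-1\Bigr)\|\Delta\|^2
+\|u^+\|^2-\|u\|^2+\vartheta\|u\|^2 .
\end{align*}
Since $\|D_k-dI\|\le2\lambda s$ and $s^2=\mu L$,
\begin{align*}
\ip{D_kg}{w}&\ge d\ip gw-\lambda\vartheta\|g\|^2
-\frac{\lambda\mu L}{\vartheta}\|w\|^2\\
&=d\ip g\Delta+\vartheta\lambda\ip{g-\mu u}{Lu-g}
-\lambda\mu L\Bigl[\Bigl(\frac T\tau-1\Bigr)\|\Delta\|^2+\|u^+\|^2-\|u\|^2\Bigr].
\end{align*}
Lemma \ref{lem:smooth}(i) gives
$\ip g\Delta\ge f(u^+)-f(u)-\frac L2\|\Delta\|^2$. Note also that
$\frac1{2T}-\lambda\mu L=\frac{\lambda L}{2}(s-\mu)$. The left-hand side of
\eqref{eq:start} is therefore at least
\[
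V(u^+)-V(u)+\vartheta\bigl(\lambda\ip{g-\mu u}{Lu-g}+\ip hu\bigr)
+\Gamma\|\Delta\|^2,
\]
where
\[
\Gamma=\frac{1-\lambda\mu LT}{\tau}-\frac{\lambda L(s-\mu)}{2}-\frac{dL}{2}
=\frac{s}{s+\mu}\Bigl(\frac1\tau-\frac{bL}{2}\Bigr).
\]
As $s\ge\mu$, this proves \eqref{eq:lyap}.
\end{proof}

Strictly below the threshold, the proposition yields a linear recursion.

\begin{theorem}\label{thm:conv}
Assume that $\sigma<2$, let $(z,h)$ be an anchor, and let $\{x^k\}$ satisfy
\eqref{eq:outer}. There are $C>0$ and $r_0\in(0,1)$ such that
\begin{equation}\label{eq:iss}
\|x^k-z\|\le C\Bigl(r_0^k+\sum_{i<k}r_0^{k-1-i}\|\hat e^i\|\Bigr)
\qquad\text{for all }k.
\end{equation}
In particular, $x^k\to z$ if $\hat e^k\to0$, and $\sum_k\|x^k-z\|<\infty$ if
$\sum_k\|\hat e^k\|<\infty$.
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,\mu)$ so small that \eqref{eq:steps} and $\sigma\le2$
remain true for $\mu'=\mu-\varepsilon$ and $L'=L+\varepsilon$. Apply Proposition
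\ref{prop:lyap} with these constants. By Lemma \ref{lem:smooth}(ii),
\[
\ip{g-\mu'u}{L'u-g}=(\rho+\varepsilon)^2\|u\|^2-\|g-qu\|^2
\ge\varepsilon^2\|u\|^2 .
\]
On $\Omega-z$ we have $\ip hu\ge0$ and
$c_1\|u\|^2\le V(u)\le c_2\|u\|^2+\ip hu$ with $c_1,c_2>0$. Since
$\inf_k\tau_k>0$, the third term in \eqref{eq:lyap} is at least $(1-r_0^2)V(u)$
for some $r_0\in(0,1)$ independent of $k$. With $V_k:=V(x^k-z)$ we get, for a
constant $c_3$,
\[
V_{k+1}-r_0^2V_k\le c_3\|\hat e^k\|\bigl(\sqrt{V_{k+1}}+r_0\sqrt{V_k}\bigr).
\]
Thus $\sqrt{V_{k+1}}\le r_0\sqrt{V_k}+c_3\|\hat e^k\|$, and \eqref{eq:iss}
follows by induction.
\end{proof}

For a consistent problem, $\|\theta^k\|$ is at most a constant times
$\|x^k-x^*\|$. So when $\sigma<2$ and the perturbations are summable, hypothesis
\eqref{eq:theta} holds automatically. For an inconsistent problem and a constant
scaling the limit may differ from $x^*$, and we can say by how much.

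\begin{proposition}\label{prop:bias}
Let $\sigma<2$ and let $D\in\Dab$ be constant. Then $F$ consists of one point
$z$, and
\begin{equation}\label{eq:bias}
\|z-x^*\|\le\frac{\delta}{q\sqrt{ab}-\rho d}\,\|\nabla J(x^*)\| .
\end{equation}
The constant is best possible for every such choice of $a,b,\mu,L$.
\end{proposition}

\begin{proof}
For $u,g$ as in Lemma \ref{lem:smooth}(ii), that lemma and Lemma \ref{lem:kant}
give
\begin{equation}\label{eq:mono}
\ip{g}{Du}\ge q\ip{u}{Du}-\rho\|u\|\|Du\|
\ge\frac{q\sqrt{ab}-\rho d}{d}\,\|u\|\|Du\| .
\end{equation}
By \eqref{eq:equiv}, the Lipschitz map $D\nabla J$ is thus strongly monotone.
For small $\tau$ the map $P_\Omega(I-\tau D\nabla J)$ is then a contraction, so
$F$ is a single point $z$.

Suppose that $u:=z-x^*\ne0$. By \eqref{eq:F}, $\ip{\nabla J(z)}{Du}\le0$. By
optimality, $\ip{\nabla J(x^*)}{u}\ge0$. Since $ab+\delta^2=d^2$, Lemma
\ref{lem:kant} shows that $Du$ is a positive multiple of $u$ plus an orthogonal
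vector of norm at most $(\delta/d)\|Du\|$. Hence
\[
\ip{\nabla J(z)-\nabla J(x^*)}{Du}\le\frac\delta d\,\|\nabla J(x^*)\|\|Du\|,
\]
and \eqref{eq:mono} gives \eqref{eq:bias}.

For equality take $D=\Lambda$, $\Omega=\R\xi$ and
$J(x)=\frac12\ip{(qI-\rho S)x}{x}-\ip\zeta x$. Then $x^*=0$ and
$\|\nabla J(x^*)\|=1$, while \eqref{eq:extremal} gives
$z=\delta\xi/(q\sqrt{ab}-\rho d)$.
\end{proof}

\subsection{The Exact Rate}

For a constant stepsize, a finer Lyapunov function identifies the worst-case
rate. The objective need not be quadratic, and on a consistent problem the
scaling may change arbitrarily from step to step.

\begin{theorem}\label{thm:rate}
Let $\sigma<2$ and $\tau_k\equiv\tau\in(0,2/(bL))$, and define $r$ by
\eqref{eq:rate} and \eqref{eq:m}. If $(z,h)$ is an anchor and $\{x^k\}$
satisfies \eqref{eq:outer} with $\hat e^k\equiv0$, then
\begin{equation}\label{eq:exact}
\|x^k-z\|^2\le\frac{4L}{\mu}\,r^{2k}
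\bigl(\|x^0-z\|^2+\tau\ip{h}{x^0-z}\bigr)\qquad\text{for all }k.
\end{equation}
There is a consistent quadratic problem in dimension at most two, with a
constant scaling, for which $\|x^k-x^*\|=r^k$ for all $k$.
\end{theorem}

\begin{proof}
Replacing $(\tau,D_k,h,a,b)$ by $(1,\tau D_k,\tau h,\tau a,\tau b)$ preserves
$s$ and multiplies $m$ by $\tau$. We may therefore take $\tau=1$.

\medskip\noindent\textbf{Step 1.} We fix the constants. Since $0<m\le a\mu$,
\begin{equation}\label{eq:rfacts}
0<1-r\le a\mu,\qquad bL\le1+r,\qquad r\ge\tfrac12(bL-a\mu)>\delta L .
\end{equation}
Define
\[
t:=\frac{L+s}{2},\quad \omega:=\frac{L-s}{L+s},\quad \eta:=d(L-\mu),\quad
\gamma:=\eta\omega+\frac{\delta(L^2-\mu^2)}{2t},\quad
\nu:=\frac{\delta(L-\mu)^2}{2t},
\]
so that $t(1-\omega)=s$ and $t(1+\omega)=L$. We claim that
\begin{equation}\label{eq:claims}
0\le\omega\le r,\qquad 0\le\gamma\le\eta,\qquad \gamma\le r(\eta+\nu).
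\end{equation}
By \eqref{eq:rfacts}, $(1-r)bL\le(1+r)a\mu$. This implies $(1-r)L\le(1+r)s$,
which is $\omega\le r$. The second claim follows from
\[
\eta-\gamma=(1-\omega)(L-\mu)(d-\delta q/s)\ge0 .
\]
After multiplication by $2t/(L-\mu)$, the third claim becomes
$(1-r)bL\le(1+r)(ds-\delta\mu)$. This holds because $ds-\delta\mu\ge a\mu$.

\medskip\noindent\textbf{Step 2.} We record two bounds that come from the
objective. By Lemma \ref{lem:smooth}(ii), the function
\[
\psi(u):=\frac{\frac L2\|u\|^2-f(u)}{L-\mu}
\]
is convex with a $1$-Lipschitz gradient. Both $\psi$ and $\nabla\psi$ vanish at
$0$. Lemma \ref{lem:smooth}(i), with one of the two points equal to $0$, shows
that
\[
\phi(u):=\ip{\nabla\psi(u)}{u}-\psi(u)-\tfrac12\|\nabla\psi(u)\|^2\ge0,\qquad
\chi(u):=\psi(u)-\tfrac12\|\nabla\psi(u)\|^2\ge0 .
\]
Let $u,u^+,g$ be as in Lemma \ref{lem:test}, and put
\[
y:=u^+/r,\qquad p:=\nabla\psi(u),\qquad p^+:=\nabla\psi(u^+)/r,\qquad
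X:=\phi(u)+\chi(u)=\ip pu-\|p\|^2 .
\]
Then
\begin{align}
\ip py&\le\bigl\|\tfrac{u+y}{2}\bigr\|^2-X,\label{eq:b1}\\
\ip py&\le\tfrac12\|p\|^2+\tfrac12\|p^+\|^2
+\tfrac1r\bigl(\phi(u)+\chi(u^+)\bigr).\label{eq:b2}
\end{align}
The first bound is $\|p-\frac{u+y}{2}\|^2\ge0$. For the second, the lower
estimate of Lemma \ref{lem:smooth}(i) at the points $u,u^+$ reads
$\ip{p}{u^+}\le\ip{p}{\nabla\psi(u^+)}+\phi(u)+\chi(u^+)$. Divide it by $r$ and
use $2\ip{p}{p^+}\le\|p\|^2+\|p^+\|^2$.

\medskip\noindent\textbf{Step 3.} We estimate one iteration. Apply Lemma
\ref{lem:test} with $\alpha=\omega r$ and divide by $r$. Since $\omega\le r$ and
$\ip hu\ge0$, the number $H:=\frac1r\ip{h}{u^+}-r\ip hu$ satisfies
\begin{align*}
H&\le\ip{u-ry-D_kg}{y-\omega u}\\
&\le\ip{u-ry-dg}{y-\omega u}+\frac{\delta t}{2}\|y-\omega u\|^2
+\frac{\delta}{2t}\|g\|^2 .
\end{align*}
Now $g=Lu-(L-\mu)p$, so that
$\|g\|^2=L^2\|u\|^2-(L^2-\mu^2)\|p\|^2-2L(L-\mu)X$. Substitution gives
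\begin{equation}\label{eq:H}
H\le\mathcal Q+\eta\ip py-\gamma\|p\|^2-(\gamma+\nu)X,
\end{equation}
where
\begin{align*}
\mathcal Q&:=\ip{(1-dL)u-ry}{y-\omega u}+\frac{\delta t}{2}\|y-\omega u\|^2
+\frac{\delta L^2}{2t}\|u\|^2\\
&\phantom{:}=c\bigl(\|u\|^2-\|y\|^2\bigr)-c_+\bigl\|\tfrac{u+y}{2}\bigr\|^2
-c_-\bigl\|\tfrac{u-y}{2}\bigr\|^2 .
\end{align*}
Comparing the coefficients of $\|u\|^2$ and $\|y\|^2$, and setting $y=\pm u$, we
find
\begin{align*}
2c&=r+\omega(bL-1),\\
c_+&=(1-\omega)\Bigl[r-1+dL-\frac\delta2\Bigl(s+\frac{L^2}{s}\Bigr)\Bigr]
=\eta-\gamma+(1-\omega)(r-1+m),\\
c_-&=(1+\omega)(r+1-bL).
\end{align*}
The definition of $r$ gives $c_+\ge\eta-\gamma$ and $c_-\ge0$. In \eqref{eq:H},
bound $\eta\ip py$ by \eqref{eq:b1} with weight $\eta-\gamma$ and by
\eqref{eq:b2} with weight $\gamma$. The result is
\[
H\le c\bigl(\|u\|^2-\|y\|^2\bigr)+\frac\gamma2\bigl(\|p^+\|^2-\|p\|^2\bigr)
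+\frac\gamma r\chi(u^+)+\frac\gamma r\phi(u)-(\eta+\nu)X .
\]
By \eqref{eq:claims}, the last two terms add up to at most
$-(\gamma/r)\chi(u)\le-\gamma r\chi(u)$. We have proved that
\begin{equation}\label{eq:W}
W(u^+)\le r^2W(u),\qquad
W(u):=c\|u\|^2-\frac\gamma2\|\nabla\psi(u)\|^2-\gamma r\chi(u)+r\ip hu .
\end{equation}

\medskip\noindent\textbf{Step 4.} We compare $W$ with the norm on $\Omega-z$.
Since $c\le r$, we have $W(u)\le r(\|u\|^2+\ip hu)$. Since
$\frac12\|\nabla\psi(u)\|^2+r\chi(u)\le\psi(u)\le\frac12\|u\|^2$, we also have
$W(u)\ge\frac12(2c-\gamma)\|u\|^2$. Finally, by \eqref{eq:m},
\begin{align*}
2c-\gamma&=r-\omega+\omega d\mu-\delta\,\frac{Ls-\mu^2}{L+s}
=r-\omega(1-m)-\frac\delta2\Bigl(s-\frac{\mu^2}{s}\Bigr)\\
&\ge r(1-\omega)-\frac{\delta s}{2}\ge\frac{rs}{L}-\frac{rs}{2L}
\ge\frac{r\mu}{2L},
\end{align*}
where we used $1-m\le r$, $1-\omega=s/t\ge s/L$ and $\delta\le r/L$. These
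bounds and \eqref{eq:W} give \eqref{eq:exact}.

\medskip\noindent\textbf{Step 5.} We show that both terms in \eqref{eq:rate} are
attained. For $\Omega=\R$, $J(x)=\frac L2x^2$ and $D=b$, each step multiplies
the iterate by $1-bL$.

For the other term, let $Q$ be a symmetric $2\times2$ matrix with eigenvalues
$\mu,L$, and let $u$ be a unit vector with $\|Qu\|=s$. From $(Q-\mu I)(Q-LI)=0$
we get $\ip{Qu}{u}=(\mu L+s^2)/(L+\mu)$. Choose a symmetric orthogonal matrix
$R$ with $RQu=su$, and use orthonormal coordinates in which $R$ is diagonal.
Then $D:=dI-\delta R$ belongs to $\Dab$, and $\ip{DQu}{u}=m$ by \eqref{eq:m}.
For $J(x)=\frac12\ip{Qx}{x}$ and $\Omega=\R u$, each step multiplies the iterate
by $1-m$.
\end{proof}

The best constant stepsize is thus $2/(bL+m)$, with rate $(bL-m)/(bL+m)$. If
$\delta q\le d\mu$, then $m=a\mu$ and constraints do not worsen the rate of
\cite{dKGT,Gannot} at any stepsize. Beyond that point $m<a\mu$. The last example
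also exists for $\sigma\ge2$, where $m\le0$. It shows that Theorem
\ref{thm:conv} fails there for every choice of stepsizes.

\section{The Threshold for Bounded Perturbation Resilience}\label{sec:bpr}

We turn to the inner perturbations used in superiorization. Let
$D:\Omega\to\Dab$ be continuous.

\subsection{Resilience up to the Threshold}

The following is the definition of \cite{CDH} and \cite[Definition 4.1]{JCJ},
written for PSG methods.

\begin{definition}\label{def:bpr}
A \emph{perturbed sequence} starts at some $x^0\in\Omega$ and satisfies
\begin{equation}\label{eq:inner}
y^k=x^k+\beta_kv^k\in\Omega,\qquad
x^{k+1}=P_\Omega\bigl(y^k-\tau_kD(y^k)\nabla J(y^k)\bigr),
\end{equation}
where $\{v^k\}$ is bounded, $\beta_k\ge0$ and $\sum_k\beta_k<\infty$. The method
\eqref{eq:psg} is \emph{bounded perturbation resilient} if convergence to $x^*$
of all unperturbed sequences starting in $\Omega$ implies convergence to $x^*$
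of all perturbed sequences.
\end{definition}

A perturbed sequence has the form \eqref{eq:outer} with
\begin{equation}\label{eq:reduction}
D_k:=D(y^k),\qquad
e^k:=\beta_kv^k-\tau_kD_k\bigl(\nabla J(y^k)-\nabla J(x^k)\bigr),\qquad
\|e^k\|\le3\beta_k\|v^k\| .
\end{equation}
This is the reduction of \cite{JCJ}, except that the scaling is left at the
perturbed point. For that reason we need neither a bounded $\Omega$ nor a
Lipschitz scaling.

\begin{theorem}\label{thm:bpr}
Suppose that $D$ is constant or that \eqref{eq:problem} is consistent. If
$\sigma\le2$, then the method \eqref{eq:psg} is bounded perturbation resilient
for all stepsizes satisfying \eqref{eq:steps}.
\end{theorem}

\begin{proof}
Observe first that if a sequence \eqref{eq:inner} satisfies $x^{k+1}-x^k\to0$,
then its cluster points lie in $F$. To see this, pass to a subsequence along
which $x^k$ and $\tau_k$ converge, and use $y^k-x^k\to0$ and continuity.

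Assume that all unperturbed sequences converge to $x^*$. The observation gives
$x^*\in F$. Every point of $F$ generates a constant sequence, so $F=\{x^*\}$.
By hypothesis, $h:=D(x)\nabla J(x^*)$ does not depend on $x$. Thus $(x^*,h)$ is
an anchor, and $\hat e^k=e^k$ for every perturbed sequence. These vectors are
summable by \eqref{eq:reduction}.

All terms on the left of \eqref{eq:lyap} are nonnegative, and
$V(u)\ge c_1\|u\|^2$ on $\Omega-x^*$ with $c_1>0$. As in the proof of Theorem
\ref{thm:conv}, the numbers $V_k:=V(x^k-x^*)$ therefore satisfy
$\sqrt{V_{k+1}}\le\sqrt{V_k}+c_3\|e^k\|$. So $\{x^k\}$ is bounded. Summing
\eqref{eq:lyap} and using \eqref{eq:steps} now gives
$\sum_k\|x^{k+1}-x^k\|^2<\infty$. Every cluster point thus lies in $F=\{x^*\}$,
and $x^k\to x^*$.
\end{proof}

Theorems \ref{thm:conv} and \ref{thm:bpr} use only convexity, the upper bound in
Lemma \ref{lem:smooth}(i), and Lemma \ref{lem:smooth}(ii), all at points of
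$\Omega$. They therefore remain true if $J$ is merely twice continuously
differentiable near $\Omega$, with $\mu I\preceq\nabla^2J\preceq LI$ on
$\Omega$. This covers the Kullback--Leibler functional on sets where its Hessian
has such bounds.

\subsection{Convergent PSG Methods That Are Not Resilient}

A divergent method satisfies Definition \ref{def:bpr} vacuously. To refute
resilience we need a solution that attracts every orbit and is nevertheless
unstable. Such equilibria are classical in the theory of differential equations;
see Vinograd's example in \cite{Hahn}. The next lemma produces one from a linear
map and a projection. Let $K$ be the triangle with vertices $(0,0)$, $(1,0)$ and
$(2,2)$, and let
\[
N:=\begin{pmatrix}1&-4\\0&1\end{pmatrix}.
\]

\begin{lemma}\label{lem:triangle}
Let $0<\inf_k\varepsilon_k\le\sup_k\varepsilon_k\le1$, and consider
\begin{equation}\label{eq:planar}
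u^{k+1}=P_K(u^k+\varepsilon_kNu^k),\qquad u^0\in K .
\end{equation}
Every orbit converges linearly to $0$. Yet, from every $u^0$, inner
perturbations that stay in $K$ and have arbitrarily small total norm can produce
a sequence that does not converge.
\end{lemma}

\begin{proof}
We have $K=\{u\mid 0\le u_2\le u_1,\ 2u_1-u_2\le2\}$. The outer normals of the
bottom, right and diagonal edges are $(0,-1)$, $(2,-1)$ and $(-1,1)$. For one
step, write $w=u+\varepsilon Nu$ and $u^+=P_K(w)$.

If $u=(t,t)$, then $w=(1-\varepsilon)u+2\varepsilon t(-1,1)$, so
$u^+=(1-\varepsilon)u$. An orbit that reaches the diagonal edge thus converges
linearly to $0$.

Suppose that $u_2>0$ and that $u^+$ is not on the diagonal edge. Then $w-u^+$ is
a nonnegative combination of $(0,-1)$ and $(2,-1)$. Hence $0\le u_1^+\le w_1$
and $u_2^+\ge w_2>0$, so that
\[
\frac{u_1^+}{u_2^+}\le\frac{w_1}{w_2}
=\frac{u_1}{u_2}-\frac{4\varepsilon}{1+\varepsilon}.
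\]
This ratio is at least $1$ on $K$. An orbit with $u_2>0$ therefore reaches the
diagonal edge after finitely many steps.

Finally, let $u=(t,0)$ with $t>0$. Then $w=(1+\varepsilon)u$, and the orbit
grows along the bottom edge until $w_1>1$. At that step $u_1>1/2$. The point of
the bottom edge nearest to $w$ is then $(1,0)$. It is not $P_K(w)$, because
$\ip{w-(1,0)}{(2,2)-(1,0)}=w_1-1>0$. Thus $u_2^+>0$, and the previous case
applies. This proves the first assertion, for orbits starting at any index.

Now fix $\beta\in(0,1/2)$ and proceed as follows for $j=1,2,\dots$. Iterate
without perturbation until $\|u^k\|\le2^{-j}\beta$. Perturb $u^k$ to
$(2^{-j}\beta,0)$. Then iterate without perturbation until $\|u^k\|>1/2$. Both
waiting times are finite by what we have shown. The perturbations have total
norm at most $2\beta$, while $\liminf\|u^k\|=0$ and $\limsup\|u^k\|\ge1/2$.
\end{proof}

It remains to realize \eqref{eq:planar} as a PSG method. Both families of
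Section \ref{sec:psg} allow this.

\begin{theorem}\label{thm:failure}
Fix $0<a<b$, $0<\mu<L$ and stepsizes satisfying \eqref{eq:steps}. In each of the
following settings there are a triangle $\Omega$ and a quadratic function $J$,
with Hessian spectrum in $[\mu,L]$, such that \eqref{eq:psg} converges linearly
to $x^*$ from every point of $\Omega$ but is not bounded perturbation resilient.
\begin{enumerate}
\item[\textup{(i)}] $\sigma>2$, $n=4$, $D\equiv\diag(b,b,a,a)$, and the problem
is consistent.
\item[\textup{(ii)}] $\sigma$ is arbitrary, $n=6$, $D(x)=\diag\{x_j\}$, and
$\Omega\subseteq[a,b]^6$.
\end{enumerate}
In both settings, convergence can be destroyed from every starting point by
perturbations of arbitrarily small total norm.
\end{theorem}

\begin{proof}
(i) Identify $\R^4$ with $\R^2\otimes\R^2$, so that $D=\Lambda\otimes I$. The
map $Uu:=\xi\otimes u$ is a linear isometry from $\R^2$ into $\R^4$. Put
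$\Omega:=UK$, so that $P_\Omega=UP_KU^T$. By \eqref{eq:equiv}, the number
$\rho_0:=q\sqrt{ab}/d$ is less than $\rho$. For small $\alpha>0$, the symmetric
matrix
\[
Q:=(qI-\rho_0S)\otimes I
-\alpha\bigl(\zeta\xi^T\otimes N+\xi\zeta^T\otimes N^T\bigr)
\]
therefore has its spectrum in $[\mu,L]$. Let $J(x):=\frac12\|Q^{1/2}x\|^2$. Then
$x^*=0$ and $\nabla J(x^*)=0$. By \eqref{eq:extremal} and $\zeta^T\xi=0$,
\[
U^TDQU=\ip{\Lambda\xi}{(qI-\rho_0S)\xi}I-\alpha\ip{\Lambda\xi}{\zeta}N
=-\varepsilon N,\qquad \varepsilon:=\alpha\delta\sqrt{ab}/d>0 .
\]
In the variable $u$, the iteration \eqref{eq:psg} is thus \eqref{eq:planar} with
$\varepsilon_k=\varepsilon\tau_k$. Lemma \ref{lem:triangle} applies when
$\alpha$ is small.

(ii) Now let the columns of $U\in\R^{3\times2}$ be an orthonormal basis of the
plane $x_1+x_2+x_3=0$. For $w\in\R^3$ put $M(w):=U^T\diag(w)U$. If $M(w)=0$,
then the form $\sum_jw_jx_j^2$ vanishes on that plane. This gives $w_i+w_j=0$
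for all $i\ne j$, so $w=0$. Hence $M$ is a linear bijection onto the symmetric
$2\times2$ matrices. It maps the constant vectors onto the multiples of $I$.

Choose a nonconstant vector $c\in(a,b)^3$ and a symmetric matrix $B$ that does
not commute with $M(c)$. The skew-symmetric part of $M(c)B$ is nonzero, and the
skew-symmetric $2\times2$ matrices form a line. For each $\varepsilon>0$ there
is thus a real $\alpha$, proportional to $\varepsilon$, such that
$M(c)(qI+\alpha B)+\varepsilon N$ is symmetric. Choose $w$ with
\[
M(c)(qI+\alpha B)+M(w)=-\varepsilon N .
\]
Take $\varepsilon$ so small that $\varepsilon\sup_k\tau_k\le1$ and that
$Q:=qI+\alpha UBU^T$ has its spectrum in $[\mu,L]$. Define
\begin{gather*}
J(x',x''):=J_0(x')+J_0(x''),\qquad J_0(x):=\tfrac12\ip{Q(x-c)}{x-c}+\ip wx,\\
\Omega:=\{(c+Uu,\,c-Uu)\mid u\in\ell K\},
\end{gather*}
with $\ell>0$ so small that $\Omega\subseteq[a,b]^6$. On $\Omega$ the function
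$J$ equals $\ip{QUu}{Uu}$ plus a constant, so $x^*=(c,c)$. The parametrization
of $\Omega$ is a similarity. In the variable $u$, a PSG step is therefore
$u\mapsto P_{\ell K}(u-\tau_kG(u))$, where
\begin{align*}
G(u)&=\tfrac12U^T\bigl[\diag(c+Uu)(w+QUu)-\diag(c-Uu)(w-QUu)\bigr]\\
&=U^T\bigl[\diag(c)Q+\diag(w)\bigr]Uu=-\varepsilon Nu .
\end{align*}
The last equality uses $QU=U(qI+\alpha B)$. After dividing $u$ by $\ell$ we
again obtain \eqref{eq:planar}, and Lemma \ref{lem:triangle} completes the
proof.
\end{proof}

In setting (i) every unperturbed sequence satisfies \eqref{eq:theta}. The
hypothesis of \cite{JCJ} must therefore be imposed on the perturbed sequence
itself: checking it on all runs of the unperturbed method does not suffice.
Setting (ii) shows that Theorem \ref{thm:bpr} needs its assumption of a constant
scaling or a consistent problem, however close $b/a$ and $L/\mu$ are to $1$.

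The threshold concerns the worst constraint set, and particular sets may
tolerate more. For a guarantee on arbitrary convex sets, the largest admissible
ratio of scaling entries is
\[
\frac ba=\Bigl(\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}\Bigr)^2,
\]
which behaves like $1+4\sqrt{\mu/L}$ for ill-conditioned problems. Smaller
stepsizes do not increase it.

\end{document}
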